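# Nonparametric Mean-Field Variational Inference without Spurious Optima: The Importance Sample Threshold under Bounded Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Spline variational inference fits a flexible factorized density by maximizing the importance weighted bound (IWAE) with $T$ samples. Its theory assumes that the posterior factorizes and that a global maximizer is found. We drop both assumptions and study all local optima over factorized densities. Suppose that the log posterior differs from a sum of univariate functions by a term of oscillation at most $\Omega$, where $\Omega\ge1$. We prove that every local optimum is within $e^{C\Omega}/T$ of the log evidence, in every dimension $J$. We then determine the number $T^*$ of samples beyond which the optimum is always unique: for large $\Omega$ and all $J\ge2$,
$$\log T^*\asymp\Omega\min(\Omega,J).$$
A number of samples independent of the dimension therefore removes all spurious optima, without log-concavity or weak dependence. For a Gaussian prior and a Lipschitz log-likelihood, we obtain uniqueness with $T$ exponential in $J$. In contrast, for a bivariate Gaussian posterior with correlation above $1/2$, every optimum has importance weights of infinite variance, for every finite $T$.

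## 1 INTRODUCTION

Mean-field variational inference approximates a posterior by a product of univariate densities. Products do not form a convex set, and the optimization can stop at a solution that misses a mode. The general guarantees against this require log-concavity or weak dependence (Lacker et al., 2024; Bhattacharya et al., 2025).

Shao, Yu and Feng (2024) proposed Spline Automatic Differentiation Variational Inference (S-ADVI) for skewed and multimodal posteriors. Each factor is a spline, and the objective is the IWAE of Burda et al. (2016), chosen because multiple samples are believed to help with multimodality. Their theorems concern the global maximizer when the posterior is itself a product. They leave open what the method finds when the latent variables are dependent, and whether the additional samples remove bad solutions.

We answer these questions for the family of all product densities, which spline families approximate as knots are added. A finite number of samples changes the set of local optima, and under a bounded interaction that number does not depend on the dimension. There are two scales. The first makes every local optimum accurate. The second, which can be much larger, makes the optimum unique.

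Our contributions are as follows. (i) For interactions of oscillation at most $\Omega$, every local optimum has gap at most $e^{C\Omega}/T$, and the exponential dependence on $\Omega$ is necessary. (ii) For the same class, we find the logarithm of the uniqueness threshold up to constant factors. For posteriors bounded above and below on a cube, enough samples make a constrained form of S-ADVI a concave program. (iii) For unbounded interactions, we prove uniqueness for large $T$ under a Gaussian prior with a Lipschitz log-likelihood. We also show that, for asymptotically homogeneous log posteriors, no finite $T$ changes the tail index of the weights.

## 2 BACKGROUND

### 2.1 Variational Inference

Fix the data $\boldsymbol x$ and write $p(\boldsymbol z)$ for the posterior density. It is positive on a product of $J\ge2$ intervals and has marginals $p_j$. Let $\mathcal Q$ be the set of product densities $q=\prod_jq_j$. Put $w=p/q$, let $w_1,\dots,w_T$ be the weights of independent draws from $q$, and let $\bar w$ be their average. Maximizing the IWAE is the same as minimizing the *gap*
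$$\Delta_T(q)=\log p(\boldsymbol x)-\mathcal L_{\rm IWAE}(q)=-\mathbb E\log\bar w .$$
We have $0\le\Delta_T\le\Delta_1=D_{KL}(q\|p)$. If one draw is selected with probability proportional to its weight, its law $q^{\rm res}$ satisfies
$$D_{KL}(q^{\rm res}\|p)\le\Delta_T(q)\tag{1}$$
(Cremer et al., 2017; Domke and Sheldon, 2018). A small gap thus means that the joint posterior is recovered.

Expectations are under $q$ unless indicated, and densities are identified up to null sets. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Spline Approximation

Let $B_k$ be the B-splines of degree $\varrho$ on $[0,1]$ with $H$ equally spaced interior knots, so that $\sum_kB_k=1$. Put $b_k=B_k/\int B_k$. The S-ADVI family with fixed support is
$$\mathcal S_H=\Big\{\prod_j\sum_k\gamma_{jk}b_k(z_j):\ \gamma_{jk}\ge0,\ \sum_k\gamma_{jk}=1\Big\}.$$

**Lemma 2.1** (de Boor, 2001; Schumaker, 2007). *Every $f\in C^{\varrho+1}[0,1]$ is within $O(H^{-(\varrho+1)})$ of a spline in the supremum norm. The coefficient of $B_k$ in a spline $s$ is at most $D_\varrho\sup_{\operatorname{supp}B_k}|s|$ in absolute value, where $D_\varrho$ depends only on $\varrho$.*

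## 3 MEAN-FIELD OPTIMA OF THE IMPORTANCE WEIGHTED BOUND

### 3.1 Optimality Equations

Let $q\in\mathcal Q$ have finite gap. It is a *local optimum* if it minimizes the gap over a total variation neighborhood in $\mathcal Q$. It is a *coordinatewise optimum* if no change of a single factor lowers the gap. Define
$$S=\sum_{t=2}^Tw_t,\qquad \varphi(s)=\mathbb Ee^{-sw},\qquad \Phi(v)=\mathbb E\Big[\log(S+v)-\frac v{S+v}\Big].$$
The function $\Phi$ is strictly increasing.

**Lemma 3.1.** *Suppose $D_{KL}(\prod_jp_j\|p)<\infty$. Then*
$$\Delta_T(q)=\int_0^\infty\{\varphi(s)^T-e^{-sT}\}\frac{ds}s.\tag{2}$$
*A global optimum exists, and every local optimum is a coordinatewise optimum. At a coordinatewise optimum, each $q_j/p_j$ is positive and bounded, and*
$$\mathbb E[\Phi(w)\mid z_j]=\mathbb E\,\Phi(w),\qquad j=1,\dots,J.\tag{3}$$

For $T\ge2$, put
$$h(x)=\log(1+x)-\frac x{1+x}=\int_0^x\frac{y\,dy}{(1+y)^2},\qquad \psi(v)=\mathbb E\,h(v/S).$$
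When $\log S$ is integrable, $\psi=\Phi-\mathbb E\log S$, so (3) also holds for $\psi$. The integral formula and $\Pr(S\le2T)\ge1/2$ give
$$\tfrac18\min(x,1)^2\le h(x)\le\tfrac12x^2,\qquad \psi(v)\ge\tfrac1{16}\min\{v/(2T),1\}^2.\tag{4}$$

### 3.2 Curvature

A *segment* in $\mathcal Q$ is a path $q^{(\tau)}=\prod_j\{(1-\tau)q_j^{(0)}+\tau q_j^{(1)}\}$. Convexity in $\mathcal Q$ refers to these segments, which are straight lines in the spline coefficients. Along a segment, put
$$g_j=\frac{q_j^{(1)}-q_j^{(0)}}{q_j^{(\tau)}},\qquad G=\sum_jg_j(z_j),\qquad \Gamma=\sum_jg_j(z_j)^2 .$$
Under $q^{(\tau)}$ we have $\mathbb Eg_j=0$ and $\mathbb EG^2=\mathbb E\Gamma$. Let $k(x)=x^2/(1+x)^2$ and $\zeta(x)=1-(1+x)e^{-x}$.

**Lemma 3.2.** *Let $T\ge3$. Suppose that the endpoints are positive, that $\log(q_j^{(1)}/q_j^{(0)})$ is bounded for each $j$, and that $\mathbb Ew^{-1}<\infty$. Along the segment, $\Delta_T'=-T\,\mathbb E[\psi(w)G]$ and*
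$$\frac{\Delta_T''}T=\mathbb E[\psi(w)\Gamma]+\mathbb E[(k-h)(w/S)\,G^2]+(T-1)\int_0^\infty\varphi^{T-2}\{\mathbb E[\zeta(sw)G]\}^2\frac{ds}s,\tag{5}$$
*where $S$ is independent of $(w,G)$. In particular,*
$$\Delta_T''/T\ge\mathbb E[\psi(w)\Gamma]-\mathbb E[h(w/S)1\{w>S\}G^2].\tag{6}$$

Negative curvature can therefore come only from a draw that outweighs all the others combined.

## 4 PROPERTIES OF THE OPTIMA

Each result uses one of the following assumptions.

- **(A1)** $p=e^U\pi$ for a product density $\pi$, with $\sup U-\inf U\le\Omega$. Changing one coordinate changes $U$ by at most $\omega$, where $1\le\omega\le\Omega$.
- **(A2)** $p=e^U\pi$ with $\pi=N(0,\mathbf I_J)$ and $|U(\boldsymbol z)-U(\boldsymbol z')|\le\Lambda\|\boldsymbol z-\boldsymbol z'\|_1$, where $\Lambda\ge1$.
- **(A3)** $p=e^{-V}$ on $\mathbb R^J$, where $V$ is continuous and $V(\boldsymbol z)=V_\infty(\boldsymbol z)+o(\|\boldsymbol z\|^\alpha)$ at infinity. The function $V_\infty$ is continuous, positive away from the origin, and positively homogeneous of degree $\alpha>0$.

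**Remark 4.1.** In (A1), the choice $\omega=\Omega$ is always allowed. The factors of $\pi$ are arbitrary, and $U=0$ is the factorized case of Shao et al. (2024). Each assumption implies the hypothesis of Lemma 3.1. Under (A1), the ratio $\prod_jp_j/p$ is bounded. Under (A3), which contains (A2), the marginals are bounded and have all moments.

The first theorem shows that enough samples rule out mode collapse.

**Theorem 4.2.** *Under (A1), for all $J$ and all $T\ge2$, every coordinatewise optimum satisfies*
$$D_{KL}(q^{\rm res}\|p)\le\Delta_T(q)\le e^{C\Omega}/T .$$

Such a bound is easy for the global optimum, by comparison with $\pi$. For an arbitrary optimum, the direct consequence of (3) is only $w\le e^{(J+1)\Omega}$. Section S.1.2 removes the dependence on $J$.

For uniqueness, define $\|q-q'\|^2=\sum_j\int(q_j-q_j')^2/\pi_j$ and
$$\mathcal C=\Big\{q\in\mathcal Q:\ e^{-2\omega}\le\frac{q_j}{\pi_j}\le e^{2\omega}\text{ for all }j,\quad \sum_j\log\int\frac{\pi_j^2}{q_j}\le73\,\Omega\Big\}.$$
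This set is convex, because an integral of log-convex functions is log-convex.

**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. Under (A1), suppose that*
$$\text{(a) }\ \log T\ge C_0\,\omega\Omega\qquad\text{or}\qquad\text{(b) }\ T\ge C_0J\Omega\,(3e^\Omega)^J .$$
*Then there is exactly one coordinatewise optimum $q^*$, and it is the global optimum. In case (a), $q^*\in\mathcal C$, and along every segment in $\mathcal C$,*
$$e^{-C\Omega}\|q^{(1)}-q^{(0)}\|^2\le T\Delta_T''\le e^{C\Omega}\|q^{(1)}-q^{(0)}\|^2.\tag{7}$$

See Section S.1.3 for the proof. The next theorem, proved in Section S.1.4, gives lower bounds for both scales.

**Theorem 4.4.** *The following hold for posteriors on $[0,1]^J$ satisfying (A1) with uniform $\pi$ and $\omega=\Omega$.*

*(a) For all large $\Omega$ there is a posterior such that, whenever $8\Omega\le T\le e^{\Omega/6}$, some local optimum has gap at least $1/5$ while the optimal gap is at most $C/T$.*

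*(b) For every integer $n$ with $2\le n\le\min(J,c\Omega)$, there are a posterior and a $T\ge\exp(n\Omega-Cn^2)$ for which some local optimum has a positive gap at least ten times the optimal gap.*

Let $T^*(\Omega,J)$ be the least integer such that, for all $T\ge T^*$, every $J$-dimensional posterior satisfying (A1) with $\omega=\Omega$ has a unique local optimum.

**Corollary 4.5.** *For all sufficiently large $\Omega$ and all $J\ge2$,*
$$c\,\Omega\min(\Omega,J)\le\log T^*(\Omega,J)\le C\,\Omega\min(\Omega,J).$$
*For fixed $J$, $\log T^*(\Omega,J)=J\Omega+O(\log\Omega)$ as $\Omega\to\infty$.*

The upper bounds follow from Theorem 4.3. For the lower bounds, apply Theorem 4.4(b) with $n=\min(J,\lfloor c'\Omega\rfloor)$ and a small constant $c'$.

**Remark 4.6.** In high dimension, accuracy of all optima takes $e^{\Theta(\Omega)}$ samples in the worst case, and uniqueness takes $e^{\Theta(\Omega^2)}$. Spurious optima between these scales have small gaps by Theorem 4.2, but they can be far from optimal in ratio.

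The curvature bound also applies to splines, with the same $T$ for every number of knots.

**Corollary 4.7.** *Assume (A1) with $\pi$ uniform on $[0,1]^J$, and let $\log T\ge C_0\omega\Omega$. For every $H$, the IWAE is strictly concave in the spline coefficients on $\mathcal S_H\cap\mathcal C$. Its maximizer $\widehat q_H$ on this set satisfies*
$$D_{KL}(\widehat q_H\|q^*)\le e^{C\Omega}\min_{s\in\mathcal S_H\cap\mathcal C}\|s-q^*\|^2 .$$
*If $p\in C^{\varrho+1}([0,1]^J)$, the right side is $O(H^{-2(\varrho+1)})$ for fixed $p$ and $T$.*

If $p$ factorizes, then $q^*=p$, and this is the approximation order stated by Shao et al. (2024). The last two theorems concern unbounded interactions.

**Theorem 4.8.** *Under (A2), for $T\ge2$ every coordinatewise optimum has gap at most $e^{CJ\Lambda^2}/T$. There is exactly one coordinatewise optimum if $\log T\ge CJ\Lambda^2$.*

**Theorem 4.9.** *Under (A3), for every finite $T\ge1$, every coordinatewise optimum satisfies*
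$$-\log q_j(x)=V_\infty(x\mathbf e_j)+o(|x|^\alpha)\qquad(|x|\to\infty),$$
*where $\mathbf e_j$ is the $j$th unit vector. For $s>1$, the moment $\mathbb Ew^s$ is finite if $s\kappa<1$ and infinite if $s\kappa>1$, where*
$$\kappa=\max_{\boldsymbol z\ne0}\Big\{1-\frac{V_\infty(\boldsymbol z)}{\sum_jV_\infty(z_j\mathbf e_j)}\Big\}$$
*does not depend on $T$.*

## 5 RELATED WORKS

Uniqueness and convergence for the mean-field evidence lower bound are known under strong log-concavity (Lacker et al., 2024; Arnese and Lacker, 2024) and under weak dependence (Bhattacharya et al., 2025). McNamara et al. (2025) obtain global convergence by using a forward KL objective. Shao, Gu and Yu (2026) extend S-ADVI to blocks, with theory for posteriors that factorize over those blocks.

For a fixed proposal, $T\Delta_T\to\chi^2(p\|q)/2$ under moment conditions (Maddison et al., 2017; Rainforth et al., 2018; Domke and Sheldon, 2018). This limit is a common explanation of mass covering (Jiang et al., 2026). Convexity of the $\chi^2$ objective is used in adaptive importance sampling (Ryu and Boyd, 2014), and Minka (2005) gives fixed-point equations for factorized $\alpha$-divergence projections. These facts motivate Theorem 4.3, but a limit at fixed $q$ does not control optima that move with $T$. Other work treats the gap in high dimension (Daudel et al., 2023), parameter estimation (Chérief-Abdellatif et al., 2025), and convergence to stationary points (Surendran et al., 2024). We know of no earlier threshold on $T$ for uniqueness in this problem.

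Two of our tools are classical. Formula (2) is Frullani's integral, used for expected logarithms by Merhav and Sason (2020). The stopping argument in Lemma S.1 follows an idea of Hoffmann-Jørgensen (1974).

## 6 RESULTS

We illustrate the theorems in three cases.

**Bounded likelihoods.** Take any independent prior and $n$ observations, each with likelihood in $[\delta,1]$. Then (A1) holds with $\Omega=\max\{1,n\log(1/\delta)\}$. For a Bayesian neural classifier with clipped probabilities, the number of samples in Theorem 4.3(a) is therefore independent of width and depth.

**Lipschitz decoders.** A variational autoencoder with a standard Gaussian prior and Bernoulli outputs satisfies (A2) whenever its logits are Lipschitz, as they are for ReLU networks. Every finite Gaussian mixture with identity covariances also satisfies (A2). Theorem 4.8 applies to these multimodal targets.

**Correlated Gaussians.** For a Gaussian posterior with precision $\mathbf A$ and $\mathbf D=\operatorname{diag}\mathbf A$, Theorem 4.9 gives
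$$\kappa=1-\lambda_{\min}(\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}).$$
In two dimensions, $\kappa$ is the absolute correlation. If it exceeds $1/2$, every optimum has $\chi^2(p\|q)=\infty$ for every finite $T$. A sufficiently wide Gaussian product has bounded weights for the same posterior.

## 7 DISCUSSION

Under a bounded interaction, importance weighting gives nonparametric mean-field inference a single optimum, with a number of samples that does not depend on the dimension. That number is very large when the interaction is strong. Theorem 4.4 shows that this is a property of the objective.

The results concern the exact objective for one observation. They do not cover gradient noise, amortization or learned supports, and the spline result uses the constraint set $\mathcal C$. It remains open to find the constant in the $\Omega^2$ regime, and to decide whether Theorem 4.8 has a dimension-free version for log-likelihoods that are Lipschitz in the Euclidean norm.

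# Supplementary Materials

## S.1 ADDITIONAL LEMMAS AND PROOF DETAILS

### S.1.1 Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Let $\Sigma=\sum_tw_t$. Frullani's formula gives
$$\log(T/\Sigma)=\int_0^\infty(e^{-s\Sigma}-e^{-sT})\,\frac{ds}s .$$
For each $\Sigma$ the integrand has one sign, and $\mathbb E\Sigma\le T$. Fubini's theorem therefore gives (2).

The map $(p,q)\mapsto qe^{-sp/q}$ is the perspective of a convex function, so it is convex. By (2), $\Delta_T$ is convex in the joint density, and hence in each factor. Thus local optima are coordinatewise optima.

*Existence.* Let $P_q$ be the law of $T$ independent draws, of which a uniformly chosen one comes from $p$ and the rest from $q$. Then $\Delta_T(q)=D_{KL}(q^{\otimes T}\|P_q)$, which defines the gap for any probability measure $q$. Since $P_q(D^T)\le p(D)$ for every set $D$, data processing gives
$$q(D)^T\log\{1/p(D)\}\le\Delta_T(q)+\log2 .$$
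A minimizing sequence is therefore tight. A weak limit point is a product measure, and it is optimal by joint lower semicontinuity of the KL divergence. The same inequality shows that it has a density.

*Equation (3).* Replace $q_j$ by $q_j(1+\tau g)$, with $g$ bounded and centered. Writing $g_t$ for the value of $g$ at draw $t$, the quantity $\mathbb E\log\Sigma$ becomes
$$\mathbb E\Big[\prod_t(1+\tau g_t)\,\log\sum_t\frac{w_t}{1+\tau g_t}\Big].$$
Since $\log\Sigma$ is integrable, we may differentiate at zero, and we obtain $T\,\mathbb E[g\,\Phi(w)]=0$. This proves (3) on $\{q_j>0\}$.

*Boundedness.* Let $F(y)=\mathbb E\log(S+e^y)$ and $c_*=\mathbb E\Phi(w)$, which is finite. A finite gap forces $w>0$ almost surely. Either $F(-\infty)=-\infty$, or $F(-\infty)=\Phi(0+)$. In both cases
$$F(-\infty)<c_* .\tag{8}$$
By (3) and Jensen's inequality, $c_*\le F(\log(p_j/q_j))$ on $\{q_j>0\}$. So $q_j/p_j$ is bounded.

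*Positivity.* Suppose that $\{q_j=0\}$ has positive measure, and let $s$ be $p_j$ conditioned on this set. The density $q'=s\prod_{i\ne j}q_i$ is at most a multiple of $\prod_ip_i$, so $D_{KL}(q'\|p)<\infty$. Replace $q_j$ by $(1-\tau)q_j+\tau s$. Given that no draw comes from $s$, the mean of $\log\Sigma$ is at least its old value. Given that some draw does, the mean is at least $\log(1/\tau)-D_{KL}(q'\|p)$. For small $\tau$ this is a strict improvement, a contradiction. ∎

**Proof of Lemma 3.2.** Along the segment, $q'=qG$ and $q''=q(G^2-\Gamma)$. Both integrate to zero. Differentiating $\varphi=\int qe^{-sp/q}$ in $\tau$ gives
$$\varphi'=-\mathbb E[\zeta(sw)G],\qquad \varphi''=\mathbb E[(sw)^2e^{-sw}G^2]-\mathbb E[\zeta(sw)(G^2-\Gamma)].$$
These derivatives are $O(\min(s,1))$, and $\varphi(s)\le\mathbb Ew^{-1}/s$. We may thus differentiate (2) under the integral. The formulas follow from $\varphi^{T-1}=\mathbb Ee^{-sS}$ and
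$$\int_0^\infty e^{-sS}\zeta(sw)\frac{ds}s=h(w/S),\qquad \int_0^\infty e^{-sS}(sw)^2e^{-sw}\frac{ds}s=k(w/S).$$
Finally, $(k-h)'(x)=x(1-x)/(1+x)^3$, so $k\ge h$ on $[0,1]$. This gives (6). ∎

### S.1.2 Proof of Theorem 4.2

When $p=e^U\pi$, write $r_j=\pi_j/q_j$, $\ell_j=\log r_j$, $L=\sum_j\ell_j$ and $X=L-\mathbb EL$. For positive $q$ we have $w=e^{U+L}$, $\mathbb Er_j=1$ and $\mathbb EL\le0$. Under (A1), $|U|\le\Omega$.

At a coordinatewise optimum,
$$|\ell_j(x)-\ell_j(x')|\le\sup_{\boldsymbol y}|U(x,\boldsymbol y)-U(x',\boldsymbol y)|,\tag{9}$$
where $\boldsymbol y$ denotes the other coordinates. Otherwise one of $w(x,\cdot)$ and $w(x',\cdot)$ would exceed the other everywhere, contradicting (3). Under (A1), each $\ell_j$ therefore has oscillation at most $\omega$, and $|\ell_j|\le\omega$.

**Lemma S.1.** *Under (A1), let $q$ be a coordinatewise optimum and let $T\ge2$. Then $\mathbb EX_+=\mathbb EX_-\le2\Omega$ and $\mathbb EX^2\le64\Omega^2$. There is an absolute constant $C_1$ such that, if $\log T\ge C_1\Omega$, then*
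$$\mathbb Ee^{\theta X}\le e^{9\Omega},\qquad\text{where }\ \theta=2-\frac{22\Omega}{\log T}\ge\frac32 .$$

**Proof.** Let $\Psi(y)=\psi(e^{y+\mathbb EL})=\mathbb Eh(e^y/\widetilde S)$, where $\widetilde S=\sum_{t\ge2}e^{X_t+U_t}$. Since $X$ is a sum of centered univariate functions, (3) gives
$$\mathbb E[X\,\Psi(X+U)]=0.\tag{10}$$

*Step 1: low moments.* The left side of (10) equals $\int\Psi'(y)I(y)\,dy$, where $\Psi'>0$ and $I(y)=\mathbb E[X1\{X+U>y\}]$. For $y\ge\Omega$ we have $I(y)\ge0$, because $X>0$ on the event. For $y\le-\Omega$ we also have $I(y)\ge0$, because $X\le0$ on its complement and $\mathbb EX=0$. For $|y|<\Omega$, the event differs from $\{X>0\}$ only where $|X|\le2\Omega$, so $I(y)\ge\mathbb EX_+-2\Omega$. Hence (10) forces $\mathbb EX_+\le2\Omega$.

Let $\sigma^2=\mathbb EX^2$. Independence gives $\mathbb EX^4\le3\sigma^4+\Omega^2\sigma^2$. If $\sigma\ge\Omega$, Hölder's inequality yields $\sigma^6\le(\mathbb E|X|)^2\cdot4\sigma^4$. Thus $\sigma\le8\Omega$ in all cases.

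*Step 2: a truncated exponential moment.* Put $y_0=\log\{(T-2)/4\}-4\Omega$. For large $C_1$ we have $y_0\ge\frac12\log T\ge1$. Let $\mathcal G$ be the event that at least $(T-2)/4$ of $X_3,\dots,X_T$ are at least $-4\Omega$. By Markov's and Hoeffding's inequalities, $\Pr(\mathcal G^c)\le e^{-(T-2)/8}$. On $\mathcal G$ we have $\widetilde S\ge e^{y_0-\Omega}$.

The contribution of $\mathcal G^c$ to $\Psi(\Omega)$ is at most
$$\Pr(\mathcal G^c)\,\mathbb E\log(1+e^{2\Omega-X_2})\le5\Omega e^{-(T-2)/8}.$$
By Chebyshev's inequality, all the $X_t$ are at most $16\Omega\sqrt T$ with probability at least $3/4$. By (4), the contribution of $\mathcal G$ is therefore at least $e^{-32\Omega\sqrt T}/(16T^2)$. For large $C_1$, the second contribution exceeds the first. Using (4) again,
$$\Psi(\Omega)\le e^{2\Omega}\,\mathbb E[\widetilde S^{-2};\mathcal G],\qquad \Psi(y)\ge\tfrac18e^{2y}\,\mathbb E[\widetilde S^{-2};\mathcal G]\quad\text{for }y\le y_0-\Omega.$$
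It follows that $\Psi(X+U)\ge\frac18e^{2\min(X,y_0)-4\Omega}\Psi(\Omega)$. On the other hand, (10) gives
$$\mathbb E[X_+\Psi(X+U)]=\mathbb E[X_-\Psi(X+U)]\le2\Omega\,\Psi(\Omega).$$
Therefore $\mathbb E[X_+e^{2\min(X,y_0)}]\le16\Omega e^{4\Omega}$.

Let $f(y)=e^{2y}$ for $y\le y_0$, and continue $f$ by its tangent line. This function is convex and increasing, and $f(y)\le e^2+2y_+e^{2\min(y,y_0)}$. Hence $\mathbb Ef(X)\le e^{8\Omega}$.

*Step 3: removing the truncation.* Let $X_{i,l}=\sum_{j=i}^l(\ell_j-\mathbb E\ell_j)$ and $M=\max_{i\le J+1}\mathbb Ee^{\theta X_{i,J}}<\infty$, with empty sums equal to zero. Jensen's inequality gives $\mathbb Ef(X_{i,J})\le e^{8\Omega}$. By Doob's inequality, the process $l\mapsto X_{i,l}$ reaches $y_0$ with probability at most $e^{8\Omega-2y_0}$.

At the first such time, its value is at most $y_0+\Omega$, and the remaining increments are independent of the past. If it never reaches $y_0$, then $e^{\theta X_{i,J}}\le1+f(X_{i,J})$. Thus
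$$M\le1+e^{8\Omega}+e^{\theta(y_0+\Omega)+8\Omega-2y_0}M .$$
Since $(2-\theta)y_0\ge11\Omega$, the coefficient of $M$ is at most $e^{-\Omega}<1/2$. Hence $M\le2(1+e^{8\Omega})\le e^{9\Omega}$. ∎

**Proof of Theorem 4.2.** The first inequality is (1). Note that $-\mathbb EL=\log\mathbb Ee^X$. By independence and Taylor's theorem, this is at most $e^\Omega\mathbb EX^2/2$. Hence $\Delta_T\le\Delta_1\le\Omega+32\Omega^2e^\Omega$, which proves the theorem when $\log T<C_1\Omega$.

Otherwise, Lemma S.1 gives $-\mathbb EL\le9\Omega$ and $\mathbb Ew^\theta\le e^{11\Omega}$. On $\mathcal G$ we have $\bar w\ge x_0:=e^{-14\Omega}/8$. Write $\Delta_T=\mathbb E[\bar w-1-\log\bar w]$. For $x\ge x_0$,
$$x-1-\log x\le(x-1)^2/x\le|x-1|^\theta/x_0 .$$
The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_t Y_t|^\theta\le2\sum_t\mathbb E|Y_t|^\theta$ for independent centered variables and $1\le\theta\le2$. Since $T^{2-\theta}=e^{22\Omega}$, it gives
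$$\mathbb E|\bar w-1|^\theta\le2T^{1-\theta}\mathbb E|w-1|^\theta\le e^{C\Omega}/T .$$
On $\{\bar w<x_0\}\subset\mathcal G^c$, the integrand is at most $\log T+(\log w_1)_-$. As $w_1$ is independent of $\mathcal G$, this event contributes at most $(\log T+12\Omega)e^{-(T-2)/8}\le e^{C\Omega}/T$. ∎

### S.1.3 Proofs of Theorem 4.3 and Corollary 4.7

At a coordinatewise optimum, the first derivative in Lemma 3.2 vanishes by (3). A global optimum exists by Lemma 3.1. For uniqueness, it is thus enough to find a convex set that contains all coordinatewise optima and on which $\Delta_T''>0$ along nontrivial segments.

**Proof of Theorem 4.3(a).** Put $\chi_j=\mathbb E(r_j-1)^2$, so that $\int\pi_j^2/q_j=1+\chi_j$. The constants $C$ below do not depend on $C_0$.

*Step 1: all optima lie in $\mathcal C$.* For large $C_0$, Lemma S.1 applies with $2-\theta\le1/\omega$. For $0<r\le e^\omega$, Taylor's theorem gives
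$$r^\theta-1-\theta(r-1)\ge\tfrac3{8e}(r-1)^2\ge\tfrac18(r-1)^2 .$$
Since $L\le X$, we obtain
$$\prod_j(1+\chi_j)\le\prod_j(1+\chi_j/8)^8\le(\mathbb Ee^{\theta L})^8\le e^{72\Omega}.\tag{11}$$
Together with $|\ell_j|\le\omega$, this proves the claim.

*Step 2: moments on $\mathcal C$.* Now let $q$ be any point of a segment in $\mathcal C$, and put $\delta=1/(2\omega)$. For $s\in\{-\delta,2+\delta\}$ and $|\log r|\le2\omega$,
$$r^s-1-s(r-1)\le8(r-1)^2 .$$
This follows from Taylor's theorem, except when $s=-\delta$ and $r<1/2$, where the left side is at most $e-1$. Therefore $\mathbb Ee^{sL}\le\prod_j(1+\chi_j)^8$, and
$$\mathbb Ew^{-\delta}+\mathbb Ew^{2+\delta}\le e^{C\Omega}.$$
Also, $\mathbb E[w^2\mid z_j]\le e^{C\Omega}$ and $\sum_j\chi_j\le e^{73\Omega}$.

Let $\widetilde{\mathbb E}$ refer to the product law with factors $q_j\rho_j$, where $\rho_j=r_j^{2+\delta}/\mathbb Er_j^{2+\delta}$. The denominator is at least one, so $\rho_j\le e^{C\Omega}$ and $\operatorname{Var}\rho_j\le e^{C\Omega}\chi_j$. Since $\widetilde{\mathbb E}g_j=\operatorname{Cov}(g_j,\rho_j)$,
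$$\widetilde{\mathbb E}G^2\le\sum_j\widetilde{\mathbb E}g_j^2+\Big(\sum_j\widetilde{\mathbb E}g_j\Big)^2\le\Big(e^{C\Omega}+\sum_j\operatorname{Var}\rho_j\Big)\mathbb E\Gamma .$$
Consequently,
$$\mathbb E[(1+w^{2+\delta})G^2]\le e^{C\Omega}\,\mathbb E\Gamma.\tag{12}$$

*Step 3: the other draws.* By the Paley–Zygmund inequality, each of $e^L$ and $e^{L-\ell_j}$ is at least $1/2$ with probability at least $e^{-73\Omega}/4$. With (4), this gives
$$\mathbb E[\psi(w)\mid z_j]\ge e^{-C\Omega}T^{-2}.\tag{13}$$
By Chernoff's bound, for large $C_0$, the event $\mathcal G'=\{\sum_{t\ge4}w_t\ge e^{-C\Omega}T\}$ has probability at least $1-T^{-5}$. On $\mathcal G'$ we use (4). On its complement we use
$$h(v/S)\le h(v/w_3)\le\delta^{-1}(v/w_3)^\delta\tag{14}$$
and the independence of $w_3$ and $\mathcal G'$. For every $v>0$, we obtain
$$\psi(v)\le\frac{e^{C\Omega}(1+v^2)}{T^2},\qquad \mathbb E[h(v/S)1\{v>S\}]\le\frac{e^{C\Omega}(1+v^{2+\delta})}{T^{2+\delta}}.\tag{15}$$

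*Step 4: curvature.* Combining (6), (12), (13) and (15) gives
$$T\Delta_T''\ge(e^{-C\Omega}-e^{C\Omega}T^{-\delta})\,\mathbb E\Gamma .$$
Here $T^\delta\ge e^{C_0\Omega/2}$, and $\mathbb E\Gamma$ is within a factor $e^{2\omega}$ of $\|q^{(1)}-q^{(0)}\|^2$. For large $C_0$, this proves the lower bound in (7), and hence uniqueness.

For the upper bound, note that $k\le2h$. By (12), (15) and the bound on $\mathbb E[w^2\mid z_j]$, the first two terms of (5) are at most $e^{C\Omega}T^{-2}\mathbb E\Gamma$. By the Cauchy–Schwarz inequality, the third term is at most
$$T\,\mathbb E\Big[G_1^2\int_0^\infty e^{-sS'}\zeta(sw_1)\zeta(sw_2)\frac{ds}s\Big],\qquad S'=\sum_{t\ge3}w_t ,$$
where $G_1$ is evaluated at the first draw. As $\zeta(x)\le\min(x^2/2,x,1)$, the inner integral is at most $\min\{w_1^2w_2/S'^3,\ h(w_1/w_3)\}$. Use the first bound on $\mathcal G'$, and the second with (14) on its complement. By (12), this term is also at most $e^{C\Omega}T^{-2}\mathbb E\Gamma$. ∎

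**Proof of Theorem 4.3(b).** Put $\Theta=e^{(J+1)\Omega}$ and $W=(3e^\Omega)^J$. For large $C_0$ we have $T-1\ge8W\log(8\Theta^8)$. By Chernoff's bound, a sum of $T-1$ independent variables in $[0,W]$ with mean one is then smaller than $W$ with probability at most $\Theta^{-8}/8$. Whenever all $|\ell_j|\le\Omega$, both $w$ and $S/(T-1)$ lie in $[\Theta^{-1},\Theta]$.

Let $q$ be a coordinatewise optimum. Write $u_-=\inf e^U$, $u_+=\sup e^U\ge1$ and $\bar\psi=\mathbb E\psi(w)$. By (3), the probability density $\nu=q\,\psi(w)/\bar\psi$ has marginals $q_j$. So $\mathbb E_\nu\log w\le\log u_++\mathbb EL\le\log u_+$. Jensen's inequality and (4) give
$$1/u_+\le\mathbb E_\nu w^{-1}\le\mathbb ES^{-2}/(2\bar\psi).$$

Let $\mathcal G''=\{S\ge u_-e^{J\Omega}\}$. Applying the Chernoff bound to the variables $e^{L_t}$ shows that $\Pr(\mathcal G'')\ge1-\Theta^{-8}/8$. Hence $\mathbb E[S^{-2};\mathcal G'']\ge\mathbb ES^{-2}/2$. On $\mathcal G''$ we have $u_-e^L/S\le1$, so
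$$\bar\psi\ge\mathbb E[h(u_-e^L/S)\mid z_j]\ge u_-^2r_j^2\,\mathbb ES^{-2}/16 .$$
The two displays give $r_j^2\le8u_+/u_-^2\le8e^{2\Omega}/u_+$. Since $J\ge2$, it follows that $w\le u_+\prod_jr_j\le W$.

All optima thus lie in the set defined by $w\le W$ and $|\ell_j|\le\Omega$ for all $j$. This set is convex, because $\log w$ is convex along segments. On it, $\Pr(S<W)\le\Theta^{-8}/8$, so (4) and (6) give
$$\frac{(T-1)^2}T\Delta_T''\ge\Big(\frac{\Theta^{-4}}8-\frac{\Theta^4}2\cdot\frac{\Theta^{-8}}8\Big)\mathbb E\Gamma>0 .\qquad∎$$

**Proof of Corollary 4.7.** The set $\mathcal S_H\cap\mathcal C$ is compact and convex in the coefficients, and it contains $\pi$. Strict concavity follows from (7). Integrating (7) from $q^*$ shows that $T\{\Delta_T(s)-\Delta_T(q^*)\}$ is within a factor $e^{C\Omega}$ of $\|s-q^*\|^2$ for all $s\in\mathcal C$. The stated inequality follows from optimality of $\widehat q_H$ and the bound $D_{KL}(\widehat q_H\|q^*)\le e^\omega\|\widehat q_H-q^*\|^2$.

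Now let $p\in C^{\varrho+1}$. By (3), $q_j^*(x)$ is the unique solution $v$ of
$$\int\psi\Big(\frac{p(x,\boldsymbol y)}{v\,q^*_{-j}(\boldsymbol y)}\Big)q^*_{-j}(\boldsymbol y)\,d\boldsymbol y=\mathbb E\psi(w).$$
The left side is $C^{\varrho+1}$ in $(x,v)$ and has a negative derivative in $v$. So $q_j^*$ is positive and $C^{\varrho+1}$.

Take a spline approximation from Lemma 2.1. Applying the coefficient bound to the spline minus a constant shows that each coefficient is within $o(1)$ of a value of $q_j^*$. The coefficients are thus positive for large $H$, and normalization preserves the error order. The resulting product lies in $\mathcal C$ for large $H$, because (11) and $|\ell_j|\le\omega$ leave room in both constraints. ∎

### S.1.4 Proof of Theorem 4.4

We first work on $\{0,1\}^n$. Let $0<r\le1/2$ satisfy $(1-r)^{-n}\le4$. Put $\pi=\operatorname{Bernoulli}(r)^{\otimes n}$, $m=r^n$ and $\beta=4e^{-\Omega}\le1/2$. Define
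$$p^0=(1-\beta)\delta_{\mathbf 0}+\beta\pi,\qquad p=(p^0+m\delta_{\mathbf 1})/(1+m).$$
The ratio $(1+m)p/\pi$ lies in $[\beta,4]$, so its logarithm has oscillation at most $\Omega$.

Transfer $p$ to $[0,1]^J$ by making it uniform on each cell of the map $\boldsymbol z\mapsto(1\{z_j\le r\})_{j\le n}$. By (2) and Jensen's inequality, averaging a product density over the cells cannot increase its gap, and the result is again a product. The two problems thus have the same optimal gap. A discrete local optimum also gives a continuous one with the same gap.

Fix $a=10^{-3}$, and let $R=e^{-T/8}\log\{2/(\beta m)\}$. For $q=\bigotimes_j\operatorname{Bernoulli}(\mu_j)$, put $w^0=p^0/q$, $w^1=(p^0+m\delta_{\mathbf 1})/q$ and $\mathcal M^i=\mathbb E\log\bar w^i$. Then $\mathcal M^0\le0$ and $\Delta_T=\log(1+m)-\mathcal M^1$.

If $\sum_j\mu_j\le1/4$, at least half the draws equal $\mathbf 0$, except with probability $e^{-T/8}$. In that event $\bar w^1\ge\bar w^0\ge1/4$. Always, $\bar w^0\ge\beta m$. For positive $\mu_j$, the inequality $x-1-\log x\le(x-1)^2/x$ therefore gives
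$$\log\mathbb Ew^i-\mathcal M^i\le4\operatorname{Var}(w^i)/T+R.\tag{16}$$
If moreover all $\mu_j=\mu\le r$, a direct calculation gives
$$\operatorname{Var}w^0\le4n\mu+2\beta^2\{(1+r^2/\mu)^n-1\},\qquad \operatorname{Var}w^1\le2\operatorname{Var}w^0+2m^2/\mu^n.\tag{17}$$

**Lemma S.2.** *Suppose that $\eta>0$ satisfies $n\eta\le1/4$, $a\eta\le r$, and*
$$\beta^2\Big\{\Big(1+\frac{r^2}{a\eta}\Big)^n-1\Big\}\le an\eta,\qquad \max\{6m^{1/4}(T\eta^n)^{3/4},R\}\le\frac{an\eta}T.\tag{18}$$
*Then some local optimum has gap at least $\log(1+m)-2an\eta/T$.*

**Proof.** We maximize the continuous function $\mathcal M^1$ over the simplex $\{\mu_j\ge0,\ \sum_j\mu_j\le n\eta\}$.

First we bound the effect of the atom at $\mathbf 1$. It has no effect if $q(\mathbf 1)=0$. Otherwise, let $N_{\mathbf 1}$ count the draws equal to $\mathbf 1$. When $\bar w^0\ge1/4$,
$$\log(\bar w^1/\bar w^0)\le N_{\mathbf 1}\log\Big\{1+\frac{4m}{Tq(\mathbf 1)}\Big\}.$$
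In all cases $\log(\bar w^1/\bar w^0)\le\log(1+1/\beta)$. Now use $\mathbb EN_{\mathbf 1}=Tq(\mathbf 1)$, $q(\mathbf 1)\le\eta^n$ and $\log(1+x)\le4x^{1/4}$. By (18), throughout the simplex,
$$0\le\mathcal M^1-\mathcal M^0\le2an\eta/T.\tag{19}$$

Next we bound $\mathcal M^0$ on the face $\sum_j\mu_j=n\eta$. Insert the tangent inequality $\varphi^T-e^{-sT}\ge Te^{-s(T-1)}(\varphi-e^{-s})$ into (2), with target $p^0$. Since $\mathbb Ew^0\le1$, we get
$$-\mathcal M^0\ge-T\,\mathbb E\log\Big(1+\frac{w^0-1}T\Big)\ge\frac{\mathbb E(1-w^0)_+^2}{2T}.$$
Let $D=\{\boldsymbol z\ne\mathbf 0\}$. On the face, $q(D)\ge n\eta/2$. The first part of (18) implies $\beta r\le a\eta$, so $p^0(D)\le\beta nr\le q(D)/2$. The Cauchy–Schwarz inequality gives $\mathbb E(1-w^0)_+^2\ge q(D)/4$. With (19), we obtain $\mathcal M^1\le(2a-1/16)\,n\eta/T$ on the face.

At the point where all $\mu_j=a\eta$, (16)–(18) give $\mathcal M^1\ge\mathcal M^0\ge-25an\eta/T$. Since $27a<1/16$, the maximum is not attained on the face, and so it is a local optimum. Its value is at most $2an\eta/T$ by (19). ∎

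**Proof of Theorem 4.4(a).** Take $n=2$, $r=1/2$ and $\eta=\beta^{2/3}/a$, with $\Omega$ large. The left side of the first condition in (18) is at most $\beta^2/(a\eta)^2=a\eta$. For $8\Omega\le T\le e^{\Omega/6}$, we have
$$T^{7/4}\eta^{1/2}\le Ce^{-\Omega/24},\qquad TR\le C\Omega^2e^{-\Omega}.$$
So the second condition also holds. Lemma S.2 gives a local optimum with gap at least $\log(5/4)-o(1)\ge1/5$. By (16) and (17), the choice $\mu_1=\mu_2=1/8$ has gap at most $C/T$. ∎

**Proof of Theorem 4.4(b).** Put $\lambda=\beta^2(3a^{-12})^n$. If $c$ is small, the condition $2\le n\le c\Omega$ ensures that $\Omega$ is large and that $\lambda\le e^{-\Omega}$. Define
$$T=\lfloor a^{-1}\sqrt n\,\lambda^{-n/2}\rfloor,\qquad \epsilon=\{n/(aT)^2\}^{1/(n-1)},\qquad r=(n\epsilon^{n+1})^{1/(2n)},\qquad \eta=a^7\epsilon .$$
Then $T\ge\lambda^{-n/2}\ge\max\{e^\Omega,e^{n\Omega-Cn^2}\}$. Also $\lambda^n\le\epsilon^{n-1}\le4\lambda^n$, so $e^{-4\Omega}\le\epsilon\le4e^{-\Omega}$. The definitions give
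$$m=aT\epsilon^n=\frac{n\epsilon}{aT},\qquad \frac{an\eta}T=a^9m,\qquad \epsilon^2\le r^2\le2\epsilon^{1+1/n}.$$
In particular, $nr$ and $n\epsilon$ are small, and the preliminary requirements on $r$ and $\eta$ hold.

We check (18). The quantity $x=r^2/(a\eta)$ is at most $2a^{-8}\epsilon^{1/n}$. Using $(1+x)^n-1\le nx(1+x)^{n-1}$ and $\lambda\le\epsilon^{1-1/n}$, we find
$$\beta^2\{(1+x)^n-1\}\le n\epsilon^{1/n}\beta^2(3a^{-8})^n\le a^8n\epsilon^{1/n}\lambda\le an\eta .$$
Next, $6m^{1/4}(T\eta^n)^{3/4}=6a^{3(7n-1)/4}m\le a^9m$. Finally, $m\ge T^{-5}$ and $\beta\ge1/T$, so $R\le e^{-T/8}\log(2T^6)\le a^9m$ for large $\Omega$.

Lemma S.2 gives a local optimum with gap at least $\log(1+m)-2a^9m\ge m/2$. At the point where all $\mu_j=\epsilon$, (17) and (18) give
$$\operatorname{Var}w^1\le10n\epsilon+2m^2/\epsilon^n=12aTm .$$
By (16), the gap there is at most $49am<m/20$. ∎

### S.1.5 Proofs of Theorems 4.8 and 4.9

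**Proof of Theorem 4.8.** Put $N=J\Lambda^2$. Let $\mathcal E$ be the set of positive product densities for which every $\ell_j$ is $\Lambda$-Lipschitz. It is convex, and it contains all coordinatewise optima by (9).

For $q\in\mathcal E$, normalization and Gaussian moment bounds give
$$|\ell_j(0)|\le C\Lambda^2,\qquad |U(\mathbf 0)|\le CN,\qquad \mathbb Ee^{8\Lambda\|\boldsymbol z\|_1}\le e^{CN}.$$
Hence $\mathbb Ew^s\le e^{CN}$ for $|s|\le4$. By Jensen's inequality, $\mathbb ES^{-s}\le e^{CN}T^{-s}$ for $0\le s\le4$. The gap bound follows from
$$\Delta_T\le\mathbb E\frac{(\bar w-1)^2}{\bar w}\le\{\mathbb E(\bar w-1)^4\ \mathbb Ew^{-2}\}^{1/2}\le\frac{e^{CN}}T .$$

Let $d_j(x)=U(x\mathbf e_j)+\ell_j(x)$. Then $|\log w-d_j(z_j)|\le CN+2\Lambda\|\boldsymbol z_{-j}\|_1$, and the right side is at most $CN$ with probability at least $1/2$. By (4),
$$e^{-CN}\min\{e^{d_j(x)}/T,1\}^2\le\mathbb E[\psi(w)\mid z_j=x]\le e^{CN}e^{2d_j(x)}/T^2.\tag{20}$$
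At a coordinatewise optimum the middle term is constant. Since $|d_j|\le CN$ on $[-1,1]$, this constant is within a factor $e^{CN}$ of $T^{-2}$. When $\log T$ is a sufficiently large multiple of $N$, (20) then gives $|d_j|\le C_2N$ everywhere, for an absolute constant $C_2$.

The subset of $\mathcal E$ on which all $|d_j|\le C_2N$ is convex, and Lemma 3.2 applies to its segments. On this subset, $\mathbb E[\psi(w)\mid z_j]\ge e^{-CN}T^{-2}$ and $\mathbb E[w^3\mid z_j]\le e^{CN}$. Use $h(x)1\{x>1\}\le x^3$ and $G^2\le J\Gamma$ in (6). This gives
$$T\Delta_T''\ge(e^{-CN}-e^{CN}/T)\,\mathbb E\Gamma,$$
which is positive when $\log T$ is a large multiple of $N$. Uniqueness follows as in Section S.1.3. ∎

**Proof of Theorem 4.9.** By Lemma 3.1, the factors of $q$ are bounded and have all moments. Thus $\log q_{-j}(\boldsymbol Y)$ is integrable for $\boldsymbol Y\sim q_{-j}$. Write $\log w(x,\boldsymbol Y)=d(x)+\xi_x$, where
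$$d(x)=-\log q_j(x)-V_\infty(x\mathbf e_j),\qquad \xi_x=V_\infty(x\mathbf e_j)-V(x,\boldsymbol Y)-\log q_{-j}(\boldsymbol Y).$$
Fix $\epsilon>0$. By (A3), there is a $\delta>0$ such that $|V(x,\boldsymbol y)-V_\infty(x\mathbf e_j)|\le\epsilon|x|^\alpha/2$ whenever $|x|$ is large and $\|\boldsymbol y\|\le\delta|x|$. For $\|\boldsymbol y\|>\delta|x|$, the same difference is $O(\|\boldsymbol y\|^\alpha)$. Dominated convergence gives
$$\mathbb E(|\xi_x|-\epsilon|x|^\alpha)_+\to0\qquad(|x|\to\infty).$$

Recall $F$ and $c_*$ from Section S.1.1. We have $\log v-1\le\Phi(v)\le F(\log v)$, and $F$ is increasing and $1$-Lipschitz. Hence (3) implies
$$d(x)-\epsilon|x|^\alpha-1-o(1)\le c_*\le F\{d(x)+\epsilon|x|^\alpha\}+o(1).$$
By (8), it follows that $|d(x)|\le\epsilon|x|^\alpha+O(1)$. This proves the first assertion.

Put $A(\boldsymbol z)=\sum_jV_\infty(z_j\mathbf e_j)$. Equation (3) and $\Phi(v)\ge\log v-1$ also bound $d$ above on compact sets, and boundedness of $q_j$ bounds it below there. Therefore $-\log q=A+o(\|\boldsymbol z\|^\alpha)$, and
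$$\mathbb Ew^s=\int\exp\{-sV_\infty+(s-1)A+o(\|\boldsymbol z\|^\alpha)\}\,d\boldsymbol z,$$
with a locally bounded integrand. If $s\kappa<1$, the homogeneous part of the exponent is negative on the whole unit sphere, and the integral converges. If $s\kappa>1$, it is positive on an open cone, and the integral diverges. ∎
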